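\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Zeno by Averaging: A Short Proof and a Necessary Correction\\ of the Descent Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short analysis of Zeno, the fault-tolerant aggregation rule of Xie, Koyejo and Gupta. The original proof of their main theorem treats the server's sampled loss as unbiased at the point which that same sample selects. Granting this step, we obtain a stronger inequality in a few lines, by comparing the selected workers with all the correct ones. The step is invalid in general, and we show that the theorem as printed is false for every positive number of faulty workers. We then prove a corrected theorem under the original hypotheses, using one more Cauchy--Schwarz argument. Its additional term is unavoidable, and it gives back the printed bound when the server's batch is large enough.
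\end{abstract}

\section{Introduction}

Distributed Stochastic Gradient Descent (SGD) is hard to protect once most of the workers may be faulty, because the server can no longer trust a majority. Zeno \citep{xie2019zeno} lets the server test the workers instead. Out of $m$ submitted gradients, $q$ are arbitrary. The server scores all of them on a freshly sampled loss $f_r$, discards the $b\ge q$ worst, and uses the average of the others to move from $x$ to a new point $x^+$. The main result of \citet[Theorem~1]{xie2019zeno} asserts that the population loss $F$ satisfies
\begin{equation}\tag{Z}\label{eq:Z}
\E[F(x^+)]-F(x)\le-\frac{\gamma}{2}\|\nabla F(x)\|^2
+\frac{\gamma(b-q+1)(m-q)V}{(m-b)^2}+\frac{(L+\beta)\gamma^2G}{2},
\end{equation}
whatever the size of the server's sample. The notation and hypotheses are recalled in Sections~\ref{sec:model}--\ref{sec:theory}.

No proof of \eqref{eq:Z} in that generality is possible, since the statement is false. Its derivation uses the identity
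\begin{equation}\tag{U}\label{eq:U}
\E[f_r(x^+)]=\E[F(x^+)],
\end{equation}
which can fail because $x^+$ depends on $f_r$, as \citet{molodtsov2025bant} pointed out. We therefore both simplify the argument and repair the statement. Our contributions are these:
\begin{itemize}
\item A proof in a few lines that \eqref{eq:U} implies \eqref{eq:Z}. It doubles the descent term, removes the term in $V$, and needs no upper bound on the learning rate.
\item A short proof of a corrected bound that does not use \eqref{eq:U} and covers the whole original range of parameters. It implies \eqref{eq:Z} once the server's batch size is of order $1/\gamma$.
\item Counterexamples to \eqref{eq:Z} for all $1\le q\le b<m$ and all batch sizes. They show that the batch size of order $1/\gamma$ is necessary, and that the correction is optimal up to an absolute constant when $b=q\le m/2$.
\end{itemize}

\section{Related Work}

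\citet{xie2019zeno} compare the selected gradients, rank by rank, with the best $m-b$ correct gradients. They expand the loss around three different points, distinguish two cases according to convexity, and bound the variance of an average over a data-dependent subset. We know of no other derivation of \eqref{eq:Z}. We keep two of their ideas: the scores of correct workers bound the scores of selected ones, and the norm penalty offsets non-convexity. None of their results is used as a black box.

\citet{molodtsov2025bant} identify the misuse of \eqref{eq:U}. They go on to analyze different rules, Bant and AutoBant, with an error term that depends on the size of a fixed trial set. Other rules that consult trusted data include Zeno++ \citep{xie2020zenopp}, which rescales the candidates, and Grad-BANT \citep{shestakov2026jl}, whose analysis also sums over all correct workers. Their bounds likewise charge for the error of the server's estimate. We leave Zeno itself unchanged, and we are not aware of an earlier counterexample to \eqref{eq:Z}.

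Our treatment of the selection bias adapts a classical device. \citet{arnold1979} bound the expected order statistics of dependent variables using only means and variances. Absorbing a fluctuation in a negative quadratic term is also familiar, for example from the offset complexities of \citet{liang2015}.

\section{Model}\label{sec:model}

We use the model of \citet{xie2019zeno}. The objective $F(x)=\E_{z\sim\mathcal D}[f(x;z)]$ is defined on $\R^d$ and has a minimizer $x^*$. At the current point $x$, worker $i\in[m]=\{1,\dots,m\}$ draws $n$ fresh i.i.d.\ samples from $\mathcal D$. Their average loss is $F_i$, and the worker's correct gradient is $v_i=\nabla F_i(x)$. All norms are Euclidean.

\begin{definition}[Failure Model]
In each iteration, a set $H\subseteq[m]$ of $m-q\ge1$ workers is correct. This set may vary between iterations, and is determined before the iteration's samples are drawn. The server receives $\tilde v_i=v_i$ from each $i\in H$. The other messages $\tilde v_i\in\R^d$ are arbitrary, and may depend on the past and on all the workers' samples.
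\end{definition}

The convention on $H$ is the one used in the original proof, where each correct message has mean $\nabla F(x)$. No moment condition is placed on the faulty messages.

\section{Methodology}\label{sec:method}

After all messages have arrived, the server independently draws $n_r$ i.i.d.\ samples from $\mathcal D$. Their average loss is $f_r$. For a learning rate $\gamma>0$, Zeno gives a message $u$ the score $f_r(x)-f_r(x-\gamma u)-\rho\|u\|^2$. As in the original theorem, we write $\rho=\beta\gamma^2/2$. It is convenient to change sign and to work with the steps $s_i=-\gamma\tilde v_i$.

\begin{definition}[Cost]
The cost of a step $s\in\R^d$ is
\[
c(s)=f_r(x+s)-f_r(x)+\frac{\beta}{2}\|s\|^2 .
\]
Thus the score of $\tilde v_i$ is $-c(s_i)$.
\end{definition}

\begin{definition}[Zeno]
Let $q\le b<m$ and $k=m-b$. Let $S\subseteq[m]$ index the $k$ steps of least cost, with ties broken by index. The new point is
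\[
x^+=x+\bar s,\qquad \bar s=\frac1k\sum_{i\in S}s_i .
\]
\end{definition}

Our simplification is to compare the mean cost over $S$ with the mean cost over \emph{all} of $H$. The set $H$ does not depend on the samples, so its mean cost is bounded exactly as in ordinary SGD. Jensen's inequality then passes from the selected steps to their average. Ranked correct gradients, and the variance of their average, never have to be estimated.

This controls $f_r(x^+)$. A toy example shows why $F(x^+)$ needs more care. Let $F$ be the Huber function, with $F(0)=0$ and $F'(y)=\max\{-1,\min\{1,y\}\}$. Let $f(y;z)=F(y)+zy$, where $z$ is a uniform sign. The assumptions below hold with $\mu=0$, $L=V=1$ and $G=2$. Take
\[
m=3,\quad b=q=2,\quad n=n_r=1,\quad \beta=1,\quad \gamma=1/20,\quad x=0,
\]
and let the two faulty workers propose the steps $1/2$ and $-1/2$. If the server draws $z$, the cost on $[-1,1]$ is $s^2+zs$, so it selects the step $-z/2$. Hence $F(x^+)-F(x)=0.125$ with certainty, while the right side of \eqref{eq:Z} is $0.055$. The faulty workers do not need to predict the sample, because the server picks whichever step fits it.

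\section{Theoretical Guarantees}\label{sec:theory}

We list the hypotheses first and then state the results. All proofs are in the appendix.

\subsection{Assumptions}

The following are the hypotheses of \citet{xie2019zeno}. Each is imposed at every $y\in\R^d$.

\begin{assumption}[Unbiasedness]\label{a:unb}
$\E[f_r(y)]=F(y)$ and $\E[\nabla f(y;z)]=\nabla F(y)$.
\end{assumption}

\begin{assumption}[Quadratic Bounds]\label{a:quad}
There are $L>0$ and $\mu\le L$ such that, for all $z$ and $s$,
\[
\frac{\mu}{2}\|s\|^2\le f(y+s;z)-f(y;z)-\ip{\nabla f(y;z)}{s}\le\frac L2\|s\|^2 .
\]
\end{assumption}

\begin{assumption}[Bounded Moments]\label{a:mom}
$\E\|\nabla F_i(y)-\nabla F(y)\|^2\le V$ and $\E\|\nabla F_i(y)\|^2\le G$.
\end{assumption}

We use the abbreviations
\[
\alpha=\max(0,-\mu),\qquad \kappa=\beta-\alpha,\qquad \sigma^2=\frac{nV}{n_r}.
\]
The bounds of Assumption~\ref{a:quad} are preserved by averaging, so $f_r+\frac\alpha2\|\cdot\|^2$ and $F+\frac\alpha2\|\cdot\|^2$ are convex. Since $F_i$ averages $n$ i.i.d.\ samples and $f_r$ averages $n_r$, Assumption~\ref{a:mom} gives
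\begin{equation}\label{eq:var}
\E\|\nabla f_r(y)-\nabla F(y)\|^2\le\sigma^2\qquad\text{for all }y .
\end{equation}

\subsection{Convergence Guarantees}

The original theorem claims \eqref{eq:Z} under Assumptions~\ref{a:unb}--\ref{a:mom} whenever $\gamma\le1/L$ and $\kappa>0$. The following theorem replaces it.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:unb}--\ref{a:mom} hold, and let $q\le b<m$, $\gamma>0$ and $\beta>\max(0,-\mu)$. For $x\in\R^d$, put
\[
D=-\gamma\|\nabla F(x)\|^2+\frac{(L+\beta)\gamma^2G}{2},
\qquad
\Delta=\frac{b}{m-b}\cdot\frac{\sigma^2}{2\kappa}.
\]
Then
\begin{enumerate}
\item[(a)] $\E[f_r(x^+)]-F(x)\le D$;
\item[(b)] $\E[F(x^+)]-F(x)\le D+\Delta$.
\end{enumerate}
Part (a) also holds when $\beta=\max(0,-\mu)$, and when the server uses the exact loss $f_r=F$.
\end{theorem}

This recovers the printed inequality with its constants.

\begin{corollary}\label{cor:Z}
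In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:Z} holds, even with $-\gamma$ in place of $-\gamma/2$, in each of the following cases:
\begin{enumerate}
\item[(i)] Identity \eqref{eq:U} holds, as it does for $f_r=F$. Here the term in $V$ can be deleted.
\item[(ii)] The server's batch size satisfies $\displaystyle n_r\ge\frac{nb}{2\kappa\gamma(b-q+1)}$.
\end{enumerate}
\end{corollary}

Summing over iterations gives a convergence rate.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, the iterates $x^0,x^1,\dots$ of Zeno satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x^t)\|^2
\le\frac{F(x^0)-F(x^*)}{\gamma T}+\frac{(L+\beta)\gamma G}{2}+\frac{\Delta}{\gamma}.
\]
For $\gamma=1/(L\sqrt T)$, $n_r\ge T$ and fixed values of the other parameters, this is $\mathcal O(1/\sqrt T)$.
\end{corollary}

We now show that the correction $\Delta$ is needed, even for convex losses and a single faulty worker.

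\begin{theorem}\label{thm:lower}
Let $1\le q\le b<m$, $n,n_r\ge1$ and $\beta>0$. There is a problem in dimension one that satisfies Assumptions~\ref{a:unb}--\ref{a:mom} with $\mu=0$, $L=1$, $V=1/n$ and $G=2$, and has the following property. For every $0<\gamma<1/(16\beta\sqrt{n_r})$, there are deterministic faulty messages for which, at $x=0$,
\[
\E[F(x^+)]-F(x)\ge\frac{3}{512}\cdot\frac{\min(q,m-b)}{m-b}\cdot\frac{1}{\beta n_r}-\frac\gamma2 .
\]
In particular, \eqref{eq:Z} fails for all sufficiently small $\gamma$.
\end{theorem}

When $b=q\le m/2$, this lower bound equals $\frac{3}{256}\Delta-\frac\gamma2$. Since $D\to0$ as $\gamma\to0$, the term $\Delta$ in Theorem~\ref{thm:main}(b) cannot then be multiplied by any constant below $3/256$.

\begin{remark}\label{rem:zero}
Theorem~\ref{thm:lower} leaves out only the fault-free case $q=0$. There \eqref{eq:Z} is true as printed, and we include the short verification in the appendix.
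\end{remark}

\subsection{Implementation Details: Server Batch Size}

Scoring takes $(m+1)n_r$ evaluations of $f$ per iteration, so the size of $n_r$ matters. Fix $m$, $b$, $q\ge1$, $n$ and $\beta$. By Corollary~\ref{cor:Z}, a batch of order $1/\gamma$ suffices for \eqref{eq:Z}.

No smaller order does. If $n_r\le\epsilon/\gamma$ and $\gamma$ is small, Theorem~\ref{thm:lower} applies and makes the left side of \eqref{eq:Z} at least $(C/\epsilon-1/2)\gamma$. The right side is at most $C'\gamma$. Here $C,C'>0$ depend only on the fixed parameters, so \eqref{eq:Z} fails when $\epsilon$ is small.

\section{Conclusion}

Zeno's descent on the sampled loss follows from Jensen's inequality and a comparison with the mean over the correct workers. Descent on the population loss carries an additional selection bias, which the norm penalty bounds by $\Delta$. The printed theorem omits this bias and is false in general. It is recovered when the loss is evaluated exactly or on a batch of order $1/\gamma$.

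\appendix

\section{Proofs}

\subsection{Preliminaries}

Both parts of Theorem~\ref{thm:main} rest on one estimate.

\begin{lemma}[Mean Selected Cost]\label{lem:cost}
The mean cost $\bar c=\frac1k\sum_{i\in S}c(s_i)$ satisfies $\E[\bar c]\le D$.
\end{lemma}

\begin{proof}
The mean of the $k$ smallest numbers in a list is at most the mean of any $k$ or more numbers in that list. Since $|H|\ge k$, this and the upper bound in Assumption~\ref{a:quad} give
\[
\bar c\le\frac1{|H|}\sum_{i\in H}c(-\gamma v_i)
\le\frac1{|H|}\sum_{i\in H}\left(-\gamma\ip{\nabla f_r(x)}{v_i}+\frac{(L+\beta)\gamma^2}{2}\|v_i\|^2\right).
\]
For $i\in H$, the vectors $\nabla f_r(x)$ and $v_i$ are independent with mean $\nabla F(x)$, and $\E\|v_i\|^2\le G$. So each summand on the right is integrable and has expectation at most $D$.
\end{proof}

\subsection{Convergence guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
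(a) Since $\beta\ge\alpha\ge0$, the cost is convex, and
\[
f_r(x^+)-f_r(x)\le c(\bar s)\le\bar c .
\]
Take expectations and apply Lemma~\ref{lem:cost}.

(b) Let $e_i=(F-f_r)(x+s_i)-(F-f_r)(x)$ be the error made in scoring step $i$. Jensen's inequality for the convex function $s\mapsto F(x+s)+\frac\alpha2\|s\|^2$ gives
\begin{equation}\label{eq:jensen}
F(x^+)-F(x)
\le\frac1k\sum_{i\in S}\Big(F(x+s_i)-F(x)+\frac\alpha2\|s_i\|^2\Big)
=\bar c+\frac1k\sum_{i\in S}\Big(e_i-\frac\kappa2\|s_i\|^2\Big).
\end{equation}
Fix all the messages, and let $\E_r$ denote expectation over the server's sample. For every $i\in[m]$, faulty or not, we have $\E_r[e_i]=0$ and, by \eqref{eq:var},
\[
\E_r[e_i^2]=\E_r\Big[\Big(\int_0^1\ip{\nabla(F-f_r)(x+ts_i)}{s_i}dt\Big)^2\Big]\le\sigma^2\|s_i\|^2 .
\]
Let $I_i$ be the indicator of $i\in S$, and let $p_i=\E_r[I_i]$. The Cauchy--Schwarz and AM--GM inequalities give
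\[
\E_r[I_ie_i]=\E_r[(I_i-p_i)e_i]
\le\sqrt{p_i(1-p_i)}\,\sigma\|s_i\|
\le p_i\frac\kappa2\|s_i\|^2+(1-p_i)\frac{\sigma^2}{2\kappa}.
\]
Exactly $b$ messages are discarded, so $\sum_{i\in[m]}(1-p_i)=b$. Hence the last term of \eqref{eq:jensen} has $\E_r$-expectation at most $b\sigma^2/(2\kappa k)=\Delta$. Now average over the messages and apply Lemma~\ref{lem:cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Z}]
In case (i), substitute \eqref{eq:U} into Theorem~\ref{thm:main}(a). In case (ii), use Theorem~\ref{thm:main}(b) and
\[
\Delta=\frac{bnV}{2\kappa(m-b)n_r}
\le\frac{\gamma(b-q+1)V}{m-b}
\le\frac{\gamma(b-q+1)(m-q)V}{(m-b)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Apply Theorem~\ref{thm:main}(b) at $x^t$, conditionally on the past. Take expectations, sum over $t<T$, use $F(x^T)\ge F(x^*)$, and divide by $\gamma T$. For the stated $\gamma$ and $n_r$, each of the three terms is $\mathcal O(1/\sqrt T)$.
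\end{proof}

\subsection{Necessity of the correction}

Nothing in this subsection is needed for the guarantees above.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\tau=1/(4\sqrt{n_r})$. Define $F$ by $F(0)=0$ and
\[
F'(y)=\tau\min\{1,\max\{0,1+y\}\},
\]
and let $f(y;z)=F(y)+zy$ with $z$ uniform on $\{-1,1\}$. The function $F$ is convex and is minimized at $-1$. Its derivative is $1$-Lipschitz and bounded by $1$, so the assumptions hold with the stated constants. Moreover, $F(y)\ge\tau y$ for all $y$, with equality for $y\ge0$.

Let every faulty worker propose the step $a=\tau/\beta$, that is, send $-a/\gamma$. The condition on $\gamma$ says that $a>4\gamma$. Every correct step satisfies $|s_i|\le2\gamma$.

Let $\xi$ be the mean of the server's $n_r$ signs, and let $A$ be the event $\xi\le-2\tau$. We have $\E[\xi^2]=1/n_r$ and $\E[\xi^4]\le3/n_r^2$. The Paley--Zygmund inequality states that $\Pr(X\ge\theta\E X)\ge(1-\theta)^2(\E X)^2/\E[X^2]$ for $X\ge0$ with $0<\E[X^2]<\infty$ and $0\le\theta\le1$. With $X=\xi^2$ and $\theta=1/4$, it gives $\Pr(|\xi|\ge2\tau)\ge3/16$. By symmetry, $\Pr(A)\ge3/32$.

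On $A$, put $w=-(\tau+\xi)\ge\tau$. The cost is $c(s)=F(s)+\xi s+\frac\beta2s^2\ge-ws$. So, for every $i\in H$,
\[
c(a)=-wa+\frac{\tau a}{2}\le-\frac{wa}{2}<-2\gamma w\le c(s_i).
\]
Thus on $A$ the server selects $j=\min(q,k)$ faulty steps. On every outcome, the faulty steps are positive and the correct steps are at least $-2\gamma$. Therefore $x^+\ge\mathbf 1_A\,ja/k-2\gamma$, and
\[
\E[F(x^+)]\ge\tau\,\E[x^+]
\ge\frac{3}{32}\cdot\frac jk\cdot\frac{\tau^2}{\beta}-2\gamma\tau
\ge\frac{3j}{512\,k\beta n_r}-\frac\gamma2 .
\]
As $\gamma\to0$, this bound has a positive limit, while the right side of \eqref{eq:Z} tends to $0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:zero}]
We pass to the complement of $S$, as \citet{xie2019zeno} do. Let $g=\nabla F(x)$, $u_i=v_i-g$ and $\bar u=\frac1k\sum_{i\in S}u_i$. For $q=0$ we have $x^+=x-\gamma(g+\bar u)$, so Assumption~\ref{a:quad} and $\gamma\le1/L$ give
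\[
F(x^+)-F(x)\le-\gamma\ip{g}{g+\bar u}+\frac\gamma2\|g+\bar u\|^2
=-\frac\gamma2\|g\|^2+\frac\gamma2\|\bar u\|^2 .
\]
Regard $k\bar u=\big(\sum_{i\in[m]}u_i\big)-\sum_{i\notin S}u_i$ as a sum of $b+1$ vectors. The $u_i$ are independent and centered, so Cauchy--Schwarz gives
\[
k^2\,\E\|\bar u\|^2\le(b+1)\Big(\E\Big\|\sum_{i\in[m]}u_i\Big\|^2+\sum_{i\in[m]}\E\|u_i\|^2\Big)\le2(b+1)mV .
\]
Together these two bounds imply \eqref{eq:Z} for $q=0$.
\end{proof}

\end{document}
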